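# The Price of Minimality: Tight Bounds for Method-based Attacks on Near-Optimal Binary ℓ-Diversity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An attacker who knows the anonymization algorithm can learn from its efforts to preserve utility. For one greedy algorithm this "minimality attack" is known to cost only a factor of $e$ in privacy, but that algorithm has no utility guarantee. We determine what the attack costs when the output must be nearly optimal.

We consider a binary sensitive attribute, an arbitrary metric on the quasi-identifiers, and the standard random-worlds attacker. Suppose that an algorithm keeps the attacker's confidence at most $\beta/\ell$, and that on every table its expected loss is at most $\alpha$ times that of the best $\ell$-diverse grouping. For large $\ell$ we show the following. (a) Under generalization loss, with $\alpha$ and $\beta$ above an absolute constant, the optimal trade-off is $\alpha\beta=\Theta(\log\ell/\log\log\ell)$. (b) Under permutation loss, $\beta=O(\log\ell/\log\log\ell)$ is achievable with constant $\alpha$, and this order of $\beta$ is necessary even for $\alpha=\ell^{0.99}$. (c) Every deterministic $\alpha$-approximation for permutation loss allows confidence at least $1/(4\alpha+2)$ on some table, however large $\ell$ is. The upper bounds come from one randomized algorithm that runs in expected polynomial time. They do not depend on the size or dimension of the table.

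## 1. INTRODUCTION

A common way to publish personal data is to divide the individuals into groups and reveal only how often each sensitive value occurs in each group. Under $\ell$-diversity [11], a sensitive value may account for at most a $1/\ell$ fraction of a group. The intention is that nobody can be linked to that value with confidence above $1/\ell$. Among the groupings that meet this requirement, the publisher looks for one that loses little information.

Wong et al. [13] and Zhang et al. [16] observed that the search itself is revealing. A coarse group in the output suggests that a finer one was rejected, and the attacker can work out why. Cormode, Li, Li and Srivastava [4] then asked how much can be learned this way. They proved that their Greedy Grouping algorithm keeps the attacker's confidence below $e/\ell$ under binary $\ell$-diversity, and they expected most other algorithms to be less vulnerable. Their experiments suggested that the attack can be defeated at little cost in utility.

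This leaves the underlying question open. Algorithms with proven resistance to the attack [4, 14] come with no approximation guarantee, and approximation algorithms for $\ell$-diversity [10, 15] do not account for the attack. Can one algorithm have both properties? If so, is a constant factor in privacy and a constant factor in utility all that must be given up?

We answer both questions for binary $\ell$-diversity. One algorithm can have both properties, in every metric space. Two constant factors do not suffice for any algorithm. The true price is $\Theta(\log\ell/\log\log\ell)$, and it can be attained only with randomization.

**Contributions and Organization.** Section 2 gives the model and the main theorem. Our contributions are the following.

We prove lower bounds that hold for all algorithms, regardless of running time. Determinism was identified in [4] as a warning sign. We show that for near-optimal algorithms it forces a leak polynomial in $\ell$, even when the quasi-identifier takes only two values. We then prove the $\log\ell/\log\log\ell$ bounds for randomized algorithms (Section 3).

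We give a matching algorithm, Decoy Grouping. It moves surplus positive records to nearby groups that have room for them. It also stages moves of negative records that produce identical output. The main difficulty is that the choice of destination is itself evidence that a move is genuine. We resolve this with a search procedure that always finds a suitable destination, yet can be imitated with constant probability when the destination is unsuitable. To our knowledge this is the first approximation algorithm for $\ell$-diversity in general metrics with a guarantee against an attacker who knows the algorithm (Section 4).

The results are asymptotic and the constants in the upper bounds are large, so we make no claim about practical values of $\ell$. Appendix A discusses earlier work, and the remaining appendices contain the proofs.

## 2. UTILITY AND MINIMALITY

### 2.1 Tables and Releases

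Let $V$ be a set of $n\ge\ell$ individuals. Their quasi-identifiers (QIs) are public and define a metric $d$ on $V$, in which individuals with equal QIs are at distance zero. The sensitive attribute is positive or negative, and only the positive value needs protection. This is the setting of the $e/\ell$ theorem of [4].

A *table* is the set $X\subseteq V$ of positive individuals. A *grouping* is a partition of $V$. It is *$\ell$-diverse* if each group $G$ has $|G|\ge\ell$ and $|X\cap G|\le|G|/\ell$. Such a grouping exists exactly when $|X|\le n/\ell$, and we then call $X$ *eligible*. An algorithm maps an eligible table to a *release*, which is a grouping together with the number of positives in each group.

### 2.2 Information Loss

We use one measure for each of the two usual ways of recoding a grouping $\mathcal G$:

$$\mathrm{gen}(\mathcal G)=\sum_{G\in\mathcal G}|G|\,\mathrm{diam}(G),\qquad \mathrm{perm}(\mathcal G)=\sum_{G\in\mathcal G}\frac1{|G|}\sum_{v,v'\in G}d(v,v').$$

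*Generalization loss* charges each individual the extent of its group. *Permutation loss* is the expected total distance that the sensitive values travel when they are shuffled within groups. For either measure, $\mathrm{OPT}(X)$ is the least loss of an $\ell$-diverse grouping of $X$.

DEFINITION 1 (APPROXIMATION). *An algorithm is an $\alpha$-approximation if, on every eligible table $X$, its expected loss is at most $\alpha\,\mathrm{OPT}(X)$.*

### 2.3 The Attacker

The attacker knows $V$, $d$, the algorithm and its parameters, but not its random choices. Following [4, 14], the attacker initially regards all eligible tables as equally likely. Since a release reveals $|X|$, any prior that depends only on $|X|$ gives the same posterior.

DEFINITION 2 (SAFETY). *An algorithm is $\beta$-safe if $\Pr[v\in X\mid\text{release}]\le\beta/\ell$ for every $v\in V$ and every release of positive probability.*

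The case $\beta=1$ is the binary form of transparent $\ell$-diversity [14]. Safety is the only privacy condition we impose. It implies that at most a $\beta/\ell$ fraction of each released group is positive, but the release need not be $\ell$-diverse. Put differently, a publisher who wants confidence $1/\ell'$ competes with the best $\beta\ell'$-diverse grouping.

### 2.4 The Price of Minimality

Write $L=\ln\ell/\ln\ln\ell$. In the following theorem $o(1)$ refers to $\ell\to\infty$.

THEOREM 3. *There is an absolute constant $C$ such that the following hold for all $\ell\ge C$.*

*(a) Generalization loss. If $\alpha,\beta\ge C$ and $\alpha\beta\ge CL$, then every metric space admits a $\beta$-safe $\alpha$-approximation. Conversely, if $\alpha,\beta\ge1$ and every metric space admits one, then $\alpha\beta\ge(1-o(1))L$.*

*(b) Permutation loss. Every metric space admits a $CL$-safe $C$-approximation. Conversely, for fixed $\varepsilon\in(0,1)$, if every metric space admits a $\beta$-safe $\ell^{1-\varepsilon}$-approximation, then $\beta\ge(\varepsilon/2-o(1))L$.*

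*The algorithms run in expected polynomial time.*

## 3. ANALYSIS OF NEAR-OPTIMAL METHODS

Throughout this section $\alpha,\beta\ge1$. The algorithm may be tailored to the metric space and may use groups of any size.

### 3.1 Deterministic Methods

A *town* is a set of $M$ individuals with the same QI. The *two-point space* consists of a set $A$ of $\ell$ individuals sharing one QI, and a town at distance 1 from them. If all of $A$ is positive, any safe release is expensive. A deterministic approximation algorithm can afford that release only on tables in which much of $A$ is positive.

THEOREM 4. *On the two-point space with $M=2\ell^2$, a deterministic $\beta$-safe $\alpha$-approximation satisfies $(4\alpha+2)\beta\ge\ell$ for permutation loss, and $\alpha\beta^2\ge\ell$ for generalization loss. The same holds for a randomized algorithm whose loss guarantee holds on every run.*

Thus the deterministic algorithms that [4] shows to be nearly safe owe their safety to being far from optimal on some tables.

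### 3.2 Randomized Methods

A randomized algorithm can occasionally produce an expensive release on a table that does not need it. These decoys must outnumber the genuine cases by a factor of about $\ell/\beta$ whenever an individual record is moved. Among $\ell$ individuals, a cluster of $t$ positives has probability about $t^{-t}$. Hence there is room for enough decoys only when $t^t$ is about $\ell$ or more, which is the source of $L$.

THEOREM 5. *Suppose that for all large $M$ the two-point space admits a $\beta$-safe $\alpha$-approximation for permutation loss. Then $\ell\le\alpha(2t)^{t+1}$, where $t=\lceil2\beta\rceil$.*

Under generalization loss, moving a whole group costs about as much as moving one of its records, so a different space is needed. We use one in which each of $\ell$ isolated individuals has its own nearby town.

THEOREM 6. *Suppose that every ultrametric space with two nonzero distances admits a $\beta$-safe $\alpha$-approximation for generalization loss. Then $\ell\le(2t)^{t+4}$, where $t=\lceil\alpha\beta\rceil+2$.*

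Taking logarithms in Theorems 5 and 6 gives the lower bounds of Theorem 3.

## 4. ANALYSIS OF DECOY GROUPING

Let $m=\lfloor\ell/44\rfloor$, and let $K$ be the least positive integer with $(K/500)^K\ge\ell$, so that $K=(1+o(1))L$. We assume that $\ell$ is large enough for $m\ge8K^3$. The algorithm has an integer parameter $b\in[1,K]$, and we put $\kappa=K/b$. Ties are broken by fixed public orders.

### 4.1 Buckets

The first step looks only at the QIs. It partitions $V$ into *buckets* $B$ with $m\le|B|<2m$ and gives each a center $c_B\in V$. Put

$$r_B=\max_{v\in B}d(v,c_B),\qquad R=\sum_B r_B,\qquad D(p,B)=d(p,c_B)+r_B .$$

LEMMA 7. *For either loss, buckets can be computed from $(V,d)$ in polynomial time so that, for every eligible $X$:*

*(i) for generalization loss, $mR=O(\mathrm{OPT}(X))$;*

*(ii) for permutation loss, $R\le\sum_B\sum_{v\in B}d(v,c_B)\le4\,\mathrm{OPT}(X)$.*

A bucket is *empty* if it contains no positive, and *occupied* otherwise.

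### 4.2 Searches That Can Be Imitated

Suppose that we send a positive record to the nearest empty bucket. A decoy would send a negative record to a bucket that already has one positive, which gives the same counts. But if the destination lies beyond many occupied buckets, a decoy is unlikely to have chosen that particular one. The following search avoids this.

A *search from $p$* keeps a stack of *calls*, each with an origin, and two totals $a$ and $g$. It starts with one call of origin $p$ and with $a=g=0$. One step is as follows.

1. Let $q$ be the number of calls on the stack, and set $w=\min\{2^{1-q},1-a\}$.
2. Remove the top call, with origin $o$. *Probe* the bucket $B$ that minimizes $D(o,B)$ among those not yet probed by any search.
3. If $B$ is empty, add $w$ to $a$. Otherwise add $w$ to $g$ and push two calls with origin $c_B$.

A *genuine* search draws $U$ uniformly from $(0,1]$ and stops when $a\ge U$. A *staged* search draws $U$ uniformly from $(0,5]$ and stops when $a+g\ge U$. It *fails*, and also stops, if $a=1$ while $a+g<U$. The *target* of a search that does not fail is its last probe. The *length* of a search is the sum of $D(o,B)$ over its steps.

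LEMMA 8. *Fix the set of buckets probed by earlier searches.*

*(i) Until a search stops, its stack is nonempty. At all times $a+g\le5$.*

*(ii) Let $B_1,\dots,B_t$ be the first $t$ probes of the search when it is run until $a=1$. Then $B_t$ and its weight $w$ are determined by which of $B_1,\dots,B_{t-1}$ are empty. A genuine search has target $B_t$ with probability $w$ if $B_t$ is empty, and $0$ otherwise. A staged search has target $B_t$ with probability $w/5$ in both cases.*

*(iii) The center and all members of the target are within the length of the search from $p$.*

### 4.3 Formal Definition of Decoy Grouping

A *move* from a source bucket $S$ consists of disjoint *parcels* $P_1,\dots,P_k\subseteq S$ and target buckets $T_1,\dots,T_k$. The target $T_i$ is found by a search from the first member of $P_i$. *Executing* the move replaces these buckets by the groups $P_i\cup T_i$ and the *remainder* $Z=S\setminus\bigcup_iP_i$. There are two types of move, each with a *load* $h$:

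- A *wide* move has $k<\kappa$, $|P_i|=\lfloor m/(4i^2)\rfloor$ and $h=b$.
- A *narrow* move has $k\le|S|$, $|P_i|=1$ and $h=1$.

Wide parcels satisfy $|P_i|\ge m/(8i^2)\ge K$ and $\sum_i|P_i|<m/2$. Figure 1 gives the algorithm, which we call DG.

```
Input: an eligible table X, the buckets, and b
1. A bucket with more than b positives is active. A bucket with
   1 to b positives is active with probability 1/2, independently.
   An empty bucket is inactive.
2. For each active bucket S in turn, with x = |X ∩ S|:
3.   If x > b, make a genuine move:
4.      if x ≤ K,          it is wide   with k = ⌈x/b⌉ − 1;
        if K < x ≤ |S|/2,  it is narrow with k = x − 1;
        if x > |S|/2,      it is narrow with k = x.
5.      Draw (P_1,...,P_k) uniformly, subject to each parcel
        having exactly h positives.
6.      Run the k genuine searches and execute the move.
7.   Otherwise, attempt a staged move:
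8.      Choose the type by a fair coin, and k ≥ 1 with probability
        2^(−k). If k is too large for the type, abandon the move.
9.      For i = 1,...,k: draw P_i uniformly from the unused members
        of S and run a staged search. Abandon the move if a search
        fails or a second empty target is found.
10.     If the move was not abandoned and (E1)–(E3) hold,
        execute it with probability 1/2.
11. For each executed narrow move with k > |S|/2, add Z to the group
    whose target's center is nearest to c_S.
12. Release all groups, including untouched buckets, with their counts.
```

**Figure 1: The Decoy Grouping algorithm**

The conditions in line 10 are:

- **(E1)** Every target is inactive.
- **(E2)** Every $P_i\cup T_i$ contains exactly $h$ positives.
- **(E3)** If the move is wide, its parcels contain no positive. If it is narrow, then $x=1$, $k\ge K$, and the positive of $S$ lies in a parcel exactly when $k>|S|/2$.

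Buckets probed during an unexecuted move stay probed. Sources are active, targets of executed moves are inactive, and no bucket is probed twice. Hence executed moves involve disjoint sets of buckets, and the output is a grouping. Each group has between $m/2$ and $4m$ members.

LEMMA 9. *In every run of DG, some bucket is never probed. In particular every search step is well defined, and DG runs in expected polynomial time.*

### 4.4 Properties of Decoy Grouping

Every genuine move could also have been staged. The genuine explanation needs about $kh$ positives in one bucket, while the staged one spreads them over $k$ buckets. Under the prior, spreading is favored by a factor of order $k^{kh}$, up to an exponential in $kh$. By Lemma 8, the searches favor the genuine explanation by only $5^k$. Narrow moves have $k\ge K$, which makes the genuine explanation less likely than $8/\ell$.

THEOREM 10. *DG is $O(b)$-safe.*

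The loss is bounded by comparing the searches with the distance from each positive to a bucket that is never probed.

THEOREM 11. *DG is an $O(K/b)$-approximation for generalization loss. With $b=K$ it is an $O(1)$-approximation for permutation loss. In each case it uses the corresponding buckets of Lemma 7.*

These two theorems give the upper bounds of Theorem 3. For (a), take $b=\min\{K,\lfloor\beta/C_1\rfloor\}$, where $C_1$ is the constant in Theorem 10. For (b), take $b=K$.

### 4.5 Attackers With Other Priors

Some assumption on the prior is needed. An attacker who knows in advance that a bucket is crowded will recognize a narrow move from it as genuine. Exact uniformity is not needed, however.

Call a prior on eligible tables *$\Gamma$-bounded* if it is a mixture of priors of the form $\Pr[X]\propto F(|X|)\prod_{v\in X}\gamma_v$ with all $\gamma_v\in[1,\Gamma]$. This includes attackers who learn the risk factors $\gamma_v$ from the release, as in [9], provided that those factors differ by at most $\Gamma$.

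THEOREM 12. *Fix $\Gamma\ge1$ and replace $500$ by $500\Gamma^2$ in the definition of $K$. Then Theorem 11 still holds, and the confidence of an attacker with any $\Gamma$-bounded prior is $O_\Gamma(b/\ell)$.*

## 5. CONCLUSIONS AND FUTURE WORK

For binary $\ell$-diversity, the conflict between minimizing loss and resisting method-based attacks has order exactly $\log\ell/\log\log\ell$. This supports the conclusion of [4] that the attack can be contained, and extends it to near-optimal anonymization in every metric. It also shows that a constant factor is not attainable there, and that determinism is far more costly.

The main open problem is to extend the upper bound to tables in which every value is sensitive. A decoy must then move a record whose own value needs protection, and our argument does not cover this. The lower bounds do extend (Appendix B.5). It would also be useful to reduce the constants, and to determine the price of generalization in fixed dimension.

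## 6. REFERENCES

[1] G. Aggarwal, R. Panigrahy, T. Feder, D. Thomas, K. Kenthapadi, S. Khuller, and A. Zhu. Achieving anonymity via clustering. *ACM Trans. Algorithms*, 6(3), 2010.

[2] S. Arndt, J. Ascher, and K. Pruhs. Resource augmentation analysis of the greedy algorithm for the online transportation problem. arXiv:2307.08832, 2023.

[3] A. Cohen. Attacks on deidentification's defenses. In *USENIX Security*, 2022.

[4] G. Cormode, N. Li, T. Li, and D. Srivastava. Minimizing minimality and maximizing utility: Analyzing method-based attacks on anonymized data. *PVLDB*, 3(1), 2010.

[5] A. Drucker. High-confidence predictions under adversarial uncertainty. In *ITCS*, 2012.

[6] X. Jin, N. Zhang, and G. Das. Algorithm-safe privacy-preserving data publishing. In *EDBT*, 2010.

[7] B. Kalyanasundaram and K. Pruhs. The online transportation problem. *SIAM J. Discrete Math.*, 13(3), 2000.

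[8] K. Kenthapadi, N. Mishra, and K. Nissim. Simulatable auditing. In *PODS*, 2005.

[9] D. Kifer. Attacks on privacy and deFinetti's theorem. In *SIGMOD*, 2009.

[10] J. Li, K. Yi, and Q. Zhang. Clustering with diversity. In *ICALP*, 2010.

[11] A. Machanavajjhala, J. Gehrke, D. Kifer, and M. Venkitasubramaniam. ℓ-diversity: Privacy beyond k-anonymity. In *ICDE*, 2006.

[12] R. Mettu and C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 32(3), 2003.

[13] R. C.-W. Wong, A. W.-C. Fu, K. Wang, and J. Pei. Minimality attack in privacy preserving data publishing. In *VLDB*, 2007.

[14] X. Xiao, Y. Tao, and N. Koudas. Transparent anonymization: Thwarting adversaries who know the algorithm. *ACM Trans. Database Syst.*, 35(2), 2010.

[15] X. Xiao, K. Yi, and Y. Tao. The hardness and approximation algorithms for l-diversity. In *EDBT*, 2010.

[16] L. Zhang, S. Jajodia, and A. Brodsky. Information disclosure under realistic assumptions: Privacy versus optimality. In *ACM CCS*, 2007.

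## APPENDIX

## A. EARLIER WORK ON ATTACKS AND DEFENSES

The fact that a data-dependent decision can disclose data was central to simulatable auditing [8]. It entered anonymization through [13, 16]. The defenses in [6, 14] restrict how an algorithm may depend on the sensitive values, and their utility is assessed by experiment. Cohen [3] showed that minimal hierarchical anonymizers can also leak the generalized attributes themselves. His attacks exploit exact minimality, whereas our lower bounds apply to approximate optimality.

On the utility side, Xiao, Yi and Tao [15] approximate suppression cost within $\ell$ times the number of attributes. Li, Yi and Zhang [10] give a 2-approximation for the largest cluster radius. Both handle many sensitive values, and neither considers an attacker who knows the algorithm.

Several ingredients of DG have precedents. Disguising forced changes among voluntary ones is the idea behind the Mask algorithm [13] and Randomized Greedy Grouping [4]. Nearest-first assignment with a constant surplus of capacity is known to be nearly optimal for online transportation [2, 7], and Appendix E adapts this principle to branching and staged searches. Stopping with a probability that is exponential in a stack height resembles Drucker's strategies for predicting a bit of an adversarial sequence [5]. The buckets come from [1] and from the greedy rule of [12].

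## B. PROOFS OF THE LOWER BOUNDS

### B.1 Common Facts

Summing the posterior over a set of individuals gives two properties of a $\beta$-safe algorithm.

- **(F1)** Every released group $G$ has at most $\beta|G|/\ell$ positives.
- **(F2)** If a set $Y\subseteq V$ is determined by the release, then $\mathsf E|X\cap Y|\le(\beta/\ell)\,\mathsf E|Y|$ under any prior that depends only on $|X|$.

For Theorems 5 and 6, make each individual positive independently with probability $1/(2\ell)$, and put $Y=\emptyset$ on ineligible tables. Then (F2) applies. Each space has $\ell$ individuals outside the towns. Let $z$ be the number of positives among them. Then $\mathsf Ez=1/2$, and for $1\le t\le\ell$,

$$\Pr[z=t]\ge\binom{\ell}{t}(2\ell)^{-t}\Big(1-\frac1{2\ell}\Big)^{\ell}\ge\tfrac12(2t)^{-t}.\tag{1}$$

Call a table *typical* if each town has at most $2M/(3\ell)$ positives. This event is independent of $z$, and its probability tends to 1 as $M\to\infty$. For large $M$, typical tables are eligible, and each town stays $\ell$-diverse after losing $2\ell$ negatives and gaining $\ell$ positives. We will always have $|Y|\le\ell$, so the other tables contribute a vanishing amount to $\mathsf E|Y|$.

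In the two-point space, a group with $s$ members of $A$ and $s'$ members of the town has permutation loss $2ss'/(s+s')$. This lies between $\min(s,s')$ and $2\min(s,s')$. Let $Y$ be the set of members of $A$ whose released group has $s'\ge s$. The other members of $A$ lie in groups of total size below $2\ell$. With (F1), this gives

$$|Y|\le\mathrm{perm},\qquad|X\cap Y|>z-2\beta.\tag{2}$$

Exchanging the $z$ positives of $A$ with $z$ negatives from the town costs at most $4z$. So $\mathrm{OPT}\le4z$ for permutation loss whenever the town can absorb them.

### B.2 Proof of Theorem 4

We may assume $\beta<\ell$. Fix a release that the algorithm produces on $X=A$. By (2), its permutation loss exceeds $\ell-2\beta$. By (F1), the groups that meet $A$ all meet the town and have total size at least $\ell^2/\beta$. So its generalization loss is at least $\ell^2/\beta$.

Consider any table that can produce this release. It has $\ell$ positives, of which some number $z$ lie in $A$. Its optimal permutation loss is at most $4z$. Its optimal generalization loss is at most $z\ell$: if $z\ge1$, group $A$ with $(z-1)\ell$ negatives from the town, which leaves at least $\ell^2$ people there, and if $z=0$ the loss is zero.

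The loss guarantee therefore forces $z\ge(\ell-2\beta)/(4\alpha)$ for permutation loss, and $z\ge\ell/(\alpha\beta)$ for generalization loss. Safety says that the posterior mean of $z$ is at most $\beta$. Both claims follow. □

### B.3 Proof of Theorem 5

The claim is trivial if $t>\ell$. Otherwise, by (2), $|X\cap Y|\ge1$ on every eligible table with $z=t$. On typical tables the expected size of $Y$ is at most $4\alpha z$. Apply (1) and (F2), and let $M\to\infty$:

$$\tfrac12(2t)^{-t}\le\frac\beta\ell\cdot4\alpha\,\mathsf Ez=\frac{2\alpha\beta}\ell\le\frac{\alpha t}\ell.\qquad\square$$

### B.4 Proof of Theorem 6

Again assume $t\le\ell$, so that $\beta<\ell$. The space has $\ell$ *districts*. Each consists of a town and one further individual, its *outpost*, at distance 1 from the town. Individuals in different districts are at distance $t^2$. Here $z$ counts the positive outposts.

On a typical table, group each positive outpost with $\ell-1$ negatives from its town. Put the negative outposts, if there are any, into one group, padded to size $\ell$ with negatives from a town. What is left of each town is a group of loss zero. Hence

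$$\mathrm{OPT}\le\ell(t^2+z).\tag{3}$$

Let $Y$ be the set of outposts whose released group lies inside their district and contains a positive. By (F1), such a group has at least $\ell/\beta>1$ members, so it has diameter 1. It contains only one outpost. Therefore

$$|Y|\le(\beta/\ell)\,\mathrm{gen}.\tag{4}$$

A positive outpost outside $Y$ lies in a group of diameter $t^2$. By (F1), there are at most $(\beta/\ell)\,\mathrm{gen}/t^2$ of these. On a typical table with $z=t$, (3) bounds their expected number by $\alpha\beta(1+1/t)<t-1$. So on each such table the expectation of $|X\cap Y|$ is at least 1.

Combine this with (1), (F2), (3) and (4), and let $M\to\infty$:

$$\tfrac12(2t)^{-t}\le\Big(\frac\beta\ell\Big)^2\alpha\ell\big(t^2+\tfrac12\big)\le\frac{2t^4}\ell .$$

Thus $\ell\le4t^4(2t)^t\le(2t)^{t+4}$. □

### B.5 Many Sensitive Values

Given a binary table, assign distinct new values to its negatives in random order. A grouping is $\ell$-diverse for the new table exactly when it is $\ell$-diverse for the old one. A safe approximation algorithm for many values thus yields one for binary tables with the same $\alpha$ and $\beta$, since forgetting the new values only averages posteriors. A loss guarantee that holds on every run is also preserved. So Theorems 4–6 hold for many values as well.

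## C. BUCKETS AND SEARCHES

### C.1 Proof of Lemma 7

(i) We use the cellular clustering theorem of [1]. Given a finite metric space and an integer $m$, it finds in polynomial time a partition into clusters $Q$ of size at least $m$, with centers, for which $\sum_Q|Q|\,\mathrm{radius}(Q)$ is within an absolute constant factor of the minimum. Every $\ell$-diverse grouping is a candidate, so this sum is $O(\mathrm{OPT})$. Cut each cluster into buckets with sizes in $[m,2m)$, all with the cluster's center. Then $mR\le\sum_B|B|r_B=O(\mathrm{OPT})$.

(ii) Let $\rho_v$ be the radius of the smallest ball around $v$ that holds at least $m$ individuals. In a group of size at least $\ell\ge2m$, at least half of the members are at distance $\rho_v$ or more from $v$. Hence $\sum_v\rho_v\le2\,\mathrm{OPT}$.

Scan $V$ by increasing $\rho_v$, and make $v$ a center unless an earlier center is within $2\rho_v$. Assign each $v$ to its nearest center, which is within $2\rho_v$. Distinct centers satisfy $d(c,c')>2\max(\rho_c,\rho_{c'})$, so $c$ receives its whole ball of radius $\rho_c$. Each cluster thus has at least $m$ members, and we cut it into buckets as in (i). □

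### C.2 Proof of Lemma 8

(i) If $q=1$ and the probe is empty, then $w=1-a$. So $a$ becomes 1 and the search stops. Hence the stack never runs out earlier.

We claim that $g-2a+2^{2-q}\le2$ while $a<1$. Equality holds at the start. An occupied probe raises $g$ by at most $2^{1-q}$ and lowers the last term by $2^{1-q}$. An empty probe that leaves $a<1$ has $w=2^{1-q}$, so it raises both $2a$ and the last term by $2^{2-q}$. This proves the claim, and so $g<4$. The step that makes $a=1$ does not change $g$.

(ii) Before step $t$, the stack and the totals depend only on which earlier probes were empty. Step $t$ raises $a$ by $w$ if $B_t$ is empty and leaves it unchanged otherwise. It raises $a+g$ by $w$ in both cases. Since $a\le1$ and $a+g\le5$, the interval crossed lies within the range of $U$, which gives the stated probabilities.

(iii) Follow the chain of calls from $p$ to the target, and apply the triangle inequality. □

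### C.3 Proof of Lemma 9

At most $|X|$ probes are occupied, and they create at most $2|X|$ calls. Any other empty probe answers the first call of a search, and ends that search at once. A genuine source $S$ runs at most $|X\cap S|$ searches. A staged source is occupied and runs at most two searches that end at an empty bucket. So there are at most $2|X|$ such probes.

At any time, then, at most $5|X|\le5n/\ell<n/(2m)$ buckets have been probed. There are more than $n/(2m)$ buckets. Finally, the weights are dyadic numbers with $O(n)$ bits, so all random choices can be made exactly in expected polynomial time. □

## D. PRIVACY OF DECOY GROUPING

### D.1 Reducing to One Block

We give the attacker more than the release. The *view* of a run consists of:

- the set of active buckets;
- for each active bucket, the type of its move, $k$, the parcels drawn, the probes of each search, any failure, and whether the move was executed;
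- the number of positives in each bucket not involved in an executed move;
- for each executed move, the number $u$ of positives in $Z$. (Each $P_i\cup T_i$ has $h$.)

The view does not say whether an executed move was genuine or staged. The release is a function of the view, so it suffices to bound the posterior given a view.

Fix a view. Partition $V$ into *blocks*: one block $S\cup T_1\cup\dots\cup T_k$ for each executed move, and one for each remaining bucket. The view fixes the number of positives in each block.

LEMMA 13. *The probability of the view given $X$ is a product over blocks, in which each factor depends on $X$ only within its block.*

PROOF. Assign each activation coin to the block of its bucket, and all other random choices to the block of their source. A move depends on $X$ outside its block only through buckets that it probes, other than the targets of the move if it is executed. Since no bucket is probed twice, such a bucket is not the target of any executed move. So either its count is in the view, or it is active.

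An active bucket is occupied, and it violates (E1) if it is a target. In both cases the view determines everything that the move uses about the bucket. □

The blocks are therefore independent under the posterior.

Consider a block that is a single bucket. It has at most $b$ positives, since otherwise it would be the source of an executed move. Its factor depends on their positions only through line 10, which contributes $1/2$ if the conditions hold and $1$ otherwise. Each member is thus positive with probability at most $2b/m$.

### D.2 The Odds of a Genuine Move

Now consider the block of an executed move, and let $N=|S|$. Lines 4 and 10 leave three cases:

- wide, with $1\le u\le b$;
- narrow, with $K\le k\le N/2$ and $u=1$;
- narrow, with $k>N/2$ and $u=0$.

LEMMA 14. *The posterior odds of a genuine move against a staged one are at most $8(500/k)^{kh}$.*

PROOF. Let $\omega$ be the product of the weights of the final steps of the $k$ searches. By Lemma 8(ii), the view determines $\omega$. Let $1/\pi$ be the number of tuples of disjoint subsets of $S$ with the parcel sizes. For each explanation, we sum the factor of the block over all arrangements of positives that give this explanation.

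*Genuine.* The targets are empty and $S$ has $u+kh$ positives. Summed over all $\binom N{u+kh}$ arrangements in $S$, the distribution of the parcels is invariant under permutations of $S$. The given tuple therefore receives mass $\binom N{u+kh}\pi$. The total is at most

$$\binom N{u+kh}\,\pi\omega.\tag{5}$$

*Staged, $u\ge1$.* The arrangements have $u$ positives in $Z$, none in the parcels, and $h$ in each target. Each of them satisfies (E2) and (E3) and has no empty target. Its factor is the product of:

- $1/2$ for $S$ being active, and $2^{-k}$ for the targets being inactive;
- $1/2$ for the type, $2^{-k}$ for $k$, and $\pi$ for the parcels;
- $5^{-k}\omega$ for the searches, and $1/2$ for execution.

The total is

$$\binom{|Z|}u\prod_{i=1}^k\binom{|T_i|}h\cdot\frac{\pi\omega}{8\cdot20^k}.\tag{6}$$

Here $|Z|\ge N/2$ and $u\le h\le N/4$. We use the estimates

$$\binom N{u+kh}\le\binom Nu\binom N{kh},\qquad\binom Nu\le4^h\binom{|Z|}u,$$

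$$\binom N{kh}\le\Big(\frac{2em}{kh}\Big)^{kh},\qquad\binom{|T_i|}h\ge\Big(\frac mh\Big)^h.$$

The ratio of (5) to (6) is then at most $8\cdot20^k4^h(2e/k)^{kh}\le8(160e/k)^{kh}$, and $160e<500$.

*Staged, $u=0$.* The single positive of $S$ forms some parcel $P_i$. Its target $T_i$ is empty, and every other target has one positive. There is only one empty target, so the move is not abandoned. One fewer activation coin is tossed, so each arrangement has factor $2\pi\omega/(8\cdot20^k)$.

The number of arrangements is $\sum_i\prod_{i'\ne i}|T_{i'}|\ge km^{k-1}\ge m^k/2$. By (5), the odds are at most $8\cdot20^k\binom Nk/m^k\le8(40e/k)^k$. □

### D.3 Proof of Theorem 10

It remains to bound the posterior within the block of an executed move. Under either explanation, the factor is invariant under permutations within $Z$, within a target, or within a parcel.

- A member of $Z$ is positive with probability at most $2b/m$, since either $u=0$ or $|Z|\ge m/2$.
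- A member of a target is positive with probability at most $h/m\le b/m$.
- A member of a wide parcel can be positive only if the move is genuine. Since $|P_i|\ge m/(8k^2)$, Lemma 14 bounds the probability by
$$\min\{1,\,8(500/k)^{kb}\}\cdot8k^2\cdot\frac bm=O(b/m),$$
uniformly in $k$ and $b$.
- A narrow move has $k\ge K$, so it is genuine with probability at most $8(500/k)^k\le8/\ell$. Suppose it is staged. If $u=1$, every parcel is negative. If $u=0$, then $P_i$ is the positive one with probability proportional to $1/|T_i|$, and hence at most $2/k\le4/m$. The total is at most $8/\ell+4/m$.

Since $m=\Theta(\ell)$, every posterior is $O(b/\ell)$. □

### D.4 Proof of Theorem 12

We still have $K=\Theta_\Gamma(L)$, and Appendix E does not use the value of $K$. The posterior under a mixture is a mixture of posteriors, so we may fix the $\gamma_v$. The view fixes $|X|$, and the blocks remain independent. Three estimates change.

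First, suppose the factor is invariant within a set that holds $s$ positives. Swapping two members shows that one is at most $\Gamma$ times as likely to be positive as the other. The bound of $s$ over the size of the set therefore grows by at most $\Gamma$. The same applies to the single-bucket bound.

Second, all arrangements in the block of a move have $u+kh\le2kh$ positives. Their prior weights differ by a factor of at most $\Gamma^{2kh}$, so Lemma 14 holds with $500\Gamma^2$ in place of $500$.

Third, in a staged move with $u=0$, the parcel $P_i=\{p_i\}$ is positive with probability proportional to $\gamma_{p_i}/\sum_{v\in T_i}\gamma_v$. This probability is at most $2\Gamma^2/k$.

With these changes, the argument of D.3 gives $O_\Gamma(b/\ell)$. □

## E. UTILITY OF DECOY GROUPING

### E.1 The Total Length of the Searches

Fix an eligible table $X$ and an optimal $\ell$-diverse grouping $\mathcal G^*$, and define

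$$\tau=\sum_{G\in\mathcal G^*}\ \sum_{j\in X\cap G}\frac1{|G|}\sum_{v\in G}d(j,v).$$

Then $\tau\le\mathrm{perm}(\mathcal G^*)$ and $\tau\le\mathrm{gen}(\mathcal G^*)/\ell$. Let $\Lambda$ be the total length of all searches, whether or not their moves are executed.

LEMMA 15. $\mathsf E\Lambda\le10\tau+18\kappa R$.

PROOF. At the end of the run, let $\varphi(p)$ be the minimum of $D(p,B)$ over the buckets that were never probed. It is defined by Lemma 9, and it is 1-Lipschitz. Those buckets were available at every step. So a call with origin $o$ that probes $B$ satisfies

$$D(o,B)\le\varphi(o),\qquad\varphi(c_B)\le2\varphi(o).\tag{7}$$

Put $\Phi=\sum_{j\in X}\varphi(j)$ and $\Psi=\sum_{B\text{ occupied}}\varphi(c_B)$. Each occupied bucket has a positive within $r_B$ of its center, so $\Psi\le\Phi+R$.

We bound the sum of $\varphi(o)$ over three kinds of calls.

1. Calls created by occupied probes contribute at most $2\Psi$.
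2. First calls of genuine searches contribute at most $\Phi+2\kappa R$. A narrow search starts at its own positive. A wide search starts within $2r_S$ of a positive in its own parcel, and each source has fewer than $\kappa$ wide searches.
3. First calls of staged searches that probe an empty bucket contribute at most $2(\Psi+R)$. Each source has at most two of them, and their origins lie within $r_S$ of $c_S$.

*Step 1: bounding $\Phi$.* Every empty probe answers a call of one of these three kinds. By (7),

$$\sum_{B\text{ probed}}\varphi(c_B)\le\Psi+2\big[2\Psi+(\Phi+2\kappa R)+2(\Psi+R)\big]\le11\Phi+17\kappa R .$$

A bucket that is never probed has $\varphi(c_B)\le r_B$. Hence

$$\sum_{v\in V}\varphi(v)\le\sum_B|B|\big(\varphi(c_B)+r_B\big)\le2m(11\Phi+19\kappa R).$$

For a positive $j$ in a group $G\in\mathcal G^*$, average the inequality $\varphi(j)\le d(j,v)+\varphi(v)$ over $v\in G$. Sum over $j$, and use $|X\cap G|\le|G|/\ell$ and $m\le\ell/44$:

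$$\Phi\le\tau+\frac1\ell\sum_{v\in V}\varphi(v)\le\tau+\frac\Phi2+\kappa R .$$

So in every run,

$$\Phi\le2\tau+2\kappa R.\tag{8}$$

*Step 2: first calls of staged searches.* Let a staged source $S$ start $I$ searches. Let $\delta_i$ be the minimum of $D(c_S,B)$ over the buckets not yet probed when the $i$th search starts. The first call of that search has length at most $\delta_i+r_S$, and $\delta_i\le\varphi(c_S)$.

Parcel sizes do not depend on $k$. So the run up to the start of the $i$th search reveals only that $k$ is at least $i$ and is allowed for the type. Given this history, $k=i$, and hence $I=i$, has probability at least $1/2$. Therefore

$$\mathsf E\sum_{i\le I}(\delta_i+r_S)\le2\,\mathsf E\big[(\delta_I+r_S)\mathbf 1_{I\ge1}\big]\le2\,\mathsf E\varphi(c_S)+2r_S .$$

Summing over sources, these calls have expected total length at most $2\,\mathsf E\Psi+2R$.

*Step 3: the total.* Every other call is of kind 1 or 2. By (7) and (8),

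$$\mathsf E\Lambda\le4\,\mathsf E\Psi+\mathsf E\Phi+2\kappa R+2R\le5\,\mathsf E\Phi+8\kappa R\le10\tau+18\kappa R.\qquad\square$$

### E.2 Proof of Theorem 11

For an executed move, let $p_i$ be the origin of its $i$th search and $\lambda_i$ the length of that search.

*Generalization loss.* Each bucket contains at most one released group that lies entirely inside it. These groups cost at most $4mR$ in total.

Every other group contains a target $T_i$ and has at most $4m$ members. By Lemma 8(iii), its diameter is at most $2\lambda_i$, plus $4r_S$ if its parcel is wide or it received the remainder. The extra term occurs at most $\kappa$ times per source. Thus

$$\mathrm{gen}\le4mR+4m(2\Lambda+4\kappa R).$$

By Lemma 15, the expectation is $O(m\tau+\kappa mR)$. This is $O(\kappa\,\mathrm{OPT})$, by Lemma 7(i) and $m\tau\le\mathrm{OPT}$.

*Permutation loss.* With $b=K$ we have $\kappa=1$, so every move is narrow. For any point $c$, the loss of a group $G$ is at most $2\sum_{v\in G}d(v,c)$. Take $c$ to be the center of the group's target if it has one, and the center of its bucket otherwise. We compare the resulting sum with $\sum_B\sum_{v\in B}d(v,c_B)$.

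A moved individual $p_i$ contributes at most $\lambda_i$. Suppose a remainder $Z$ is attached to a target $T$. Each of its members pays at most $d(c_S,c_T)$ more than before, and

$$d(c_S,c_T)\le\min_i\big(d(c_S,p_i)+\lambda_i\big).$$

Since $|Z|<k$, the extra cost is at most $\sum_i(d(c_S,p_i)+\lambda_i)$. The terms $d(c_S,p_i)$ are the original contributions of the moved individuals, which have not been used. Hence

$$\mathrm{perm}\le2\sum_B\sum_{v\in B}d(v,c_B)+4\Lambda .$$

By Lemma 7(ii), Lemma 15 and $\tau\le\mathrm{OPT}$, the expectation is at most $8\,\mathrm{OPT}+4(10+72)\,\mathrm{OPT}=336\,\mathrm{OPT}$. □
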